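\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rrule}{Reduction Rule}

\newcommand{\Core}{\textsc{MSTG Core Non-Membership}\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\newcommand{\coNP}{\textsf{coNP}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\snd}{snd}
\DeclareMathOperator{\fen}{fen}
\DeclareMathOperator{\vcn}{vcn}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{Recognizing the core of a minimum-cost spanning tree game:\\ Short proofs and smaller kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

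\begin{document}
\maketitle

\begin{abstract}
In a minimum-cost spanning tree game (MSTG), the vertices of an edge-weighted graph share the cost of connecting themselves to a supply vertex. Given nonnegative rational weights and payments, \Core asks whether some coalition could build its own tree for less than it is charged. Dvo\v{r}\'ak, Kakatelis and Knop recently obtained hardness results, \FPT algorithms and kernels for this problem. We give short proofs of their main results, several in a stronger form. One identity yields \NP-hardness on apex graphs and excludes a polynomial kernel for the vertex cover number unless $\collapse$. Two reduction rules, each removing at most two vertices, yield polynomial kernels with linearly many vertices both for the feedback edge number and, on planar graphs, for the vertex cover number. The latter bound was previously cubic. For signed neighborhood diversity, a formula for the optimum lowers the number of vertices in the kernel from quadratic to linear.
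\end{abstract}

\section{Introduction}

A minimum spanning tree is the cheapest network joining a set of users to a common supplier. Claus and Kleitman~\cite{CK} asked how the users should divide its cost, and Bird~\cite{Bird} treated the question as a cooperative game. The players of a \emph{minimum-cost spanning tree game} are the vertices of an edge-weighted graph $G=(V,E)$ with a supply vertex $s$. A coalition $S$, which we always take to include $s$, can serve itself at cost $\mst(S)$, the weight of a minimum spanning tree of $G[S]$.

An allocation $x$ charges $x(v)$ to each player $v$. It is \emph{efficient} if $x(V)=\mst(V)$, and it lies in the \emph{core} if in addition $x(S)\le\mst(S)$ for every coalition $S$. One core allocation can be read off any minimum spanning tree~\cite{Bird}, but testing a given allocation is \coNP-hard~\cite{FKFH}. The problem \Core asks whether some coalition has $x(S)>\mst(S)$.

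Dvo\v{r}\'ak, Kakatelis and Knop~\cite{DKK} studied this problem on nearly planar graphs and under five parameters: the support size of $x$, treewidth, signed neighborhood diversity ($\snd$), feedback edge number ($\fen$) and vertex cover number ($\vcn$). Our purpose is to prove their results with fewer constructions and very little case analysis.

\runin{Related Work.}
Maximizing $x(S)-\mst(S)$ is the rooted \emph{net worth} version of \textsc{Prize-Collecting Steiner Tree}. Johnson, Minkoff and Phillips~\cite{JMP} solved it on trees by pruning leaves. Algorithms for bounded treewidth appear in~\cite{Bateni,CMZ}. Rehfeldt and Koch~\cite{RK} extended the Dreyfus--Wagner recurrence~\cite{DW} to an algorithm parameterized by the number of vertices with a positive prize.

Replacing a subgraph that has a small boundary by an equivalent smaller one is a standard method of kernelization~\cite{Meta}. Our Reduction Rule~\ref{rule:two} has two close predecessors. El-Kebir and Klau~\cite{EK}, working on \textsc{Maximum-Weight Connected Subgraph}, replace a subgraph attached at two vertices by a gadget with at most four vertices. In~\cite{DKK}, a long path is summarized by four numbers and replaced by a path with two inner vertices.

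\runin{Our contribution.}
The paper~\cite{DKK} presents a group of main results rather than a single theorem, so we prove the whole group.

\begin{theorem}\label{thm:main}
For nonnegative rational weights and allocations, the following hold for \Core.
\begin{enumerate}
\item It is \NP-hard on apex graphs and on $1$-planar graphs of maximum degree $3$, even for efficient allocations. If efficiency is not required, it is \NP-hard on planar graphs of maximum degree $3$, even when all numbers are $0$ or $1$, or when all weights are $1$ and all payments are $0$ or $2$ (Theorem~\ref{thm:hard}).
\item It is \FPT parameterized by the support size of the allocation, by treewidth, and by $\snd$ (Theorems~\ref{thm:supp}, \ref{thm:tw} and~\ref{thm:sndalg}).
\item It has polynomial kernels with at most $2\snd+1$ vertices, with at most $5\fen+1$ vertices, and, on planar graphs, with at most $6\vcn+6$ vertices (Theorems~\ref{thm:sndker}, \ref{thm:fen} and~\ref{thm:vc}).
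\item On general graphs it has no polynomial compression parameterized by $\vcn$, unless $\collapse$ (Theorem~\ref{thm:lb}).
\end{enumerate}
\end{theorem}

The kernels of~\cite{DKK} have $O(\snd^2)$, $12\fen$ and $O(\vcn^3)$ vertices, and the hardness result there uses two apex vertices where we use one. Our running times are at least as good as theirs. The proof is simpler in three places.

First, the lower bounds for $2$-apex graphs, planar graphs and vertex cover number are proved in~\cite{DKK} through chains of claims about the shape of a solution. Here all three follow from identity~\eqref{eq:hard}, which gives the gain of every tree at once.

Second, \cite{DKK} uses one rule for degree-$2$ vertices in series, checked in four cases in each direction, and another for degree-$2$ vertices in parallel, which are sorted into $24$ types. We handle both situations by one rule that turns two vertices into one. Its correctness comes down to four sums.

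Third, for signed neighborhood diversity, formula~\eqref{eq:snd} replaces four structural lemmas and a classification of vertices by weight intervals.

The algorithms for support size and treewidth use known techniques, and we claim no novelty for them. We prove them in full. The treewidth algorithm needs only the gluing lemma that we also use for the kernels.

Besides textbook facts, we use four published results, all of which~\cite{DKK} uses as well. They are the hardness of two source problems~\cite{GJ,DLS}, the computation of tree decompositions~\cite{Bod}, and the Frank--Tardos theorem~\cite{FT}, which only shortens the numbers in a kernel. We use no result of~\cite{DKK}.

\runin{Paper Organization.}
Section~\ref{sec:prelim} fixes notation and proves the gluing lemma. Section~\ref{sec:hard} treats \NP-hardness, and Sections~\ref{sec:supp}--\ref{sec:vc} take the five parameters in turn. Section~\ref{sec:concl} closes with two questions.

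\section{Preliminaries}\label{sec:prelim}

\runin{Graph Theory.}
Graphs are finite and simple, and the input graph has $n$ vertices and $m$ edges. For $Z\subseteq V$, let $N(Z)$ be the set of vertices \emph{outside} $Z$ with a neighbor in $Z$. A graph is \emph{apex} if deleting at most one vertex makes it planar. It is \emph{$1$-planar} if it can be drawn with at most one crossing on each edge.

\runin{Problem Definition.}
An instance $(G,s,x,w)$ has \emph{values} $x\colon V\to\mathbb Q_{\ge0}$ and \emph{weights} $w\colon E\to\mathbb Q_{\ge0}$. As in~\cite{DKK}, neither efficiency nor $x(s)=0$ is assumed. We put $\mst(S)=\infty$ if $G[S]$ is disconnected. The \emph{gain} of a subgraph $F$ is
\[
g(F)=x(V(F))-w(E(F)),
\]
and $\opt$ is the largest gain of a connected subgraph containing $s$. Clearly $\opt\ge0$. Since weights are nonnegative, the maximum is attained by a tree. Hence the instance is a yes-instance of \Core exactly when $\opt>0$. Running times count arithmetic operations.

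\runin{Parameterized Complexity.}
We follow~\cite{Cygan} for \FPT algorithms, kernels, compressions and tree decompositions. We write $\vcn$ for the size of a smallest vertex cover and $\fen$ for the least number of edges whose deletion leaves a forest. A connected graph has $\fen=m-n+1$. Neither parameter grows on passing to a minor.

Put $w(uv)=\infty$ for distinct nonadjacent $u,v$. A partition $V_1,\dots,V_d$ of $V$ is \emph{$w$-uniform} if, for distinct $u$ and $v$, the number $w(uv)$ depends only on the parts containing them. The least possible $d$ is $\snd$. A partition attaining it can be found in polynomial time: put $u$ and $v$ together when $w(uy)=w(vy)$ for all $y\ne u,v$.

\runin{Reduction of weights.}
Frank and Tardos~\cite{FT} proved the following. Given $z\in\mathbb Q^d$ and a positive integer $N$, one can find in polynomial time a vector $z'\in\mathbb Z^d$ with $\|z'\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $b\cdot z$ and $b\cdot z'$ have the same sign for every $b\in\mathbb Z^d$ with $\|b\|_1<N$.

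\begin{lemma}\label{lem:ft}
Every instance can be turned in polynomial time into an equivalent instance on the same graph with $O((n+m)^4)$ bits.
\end{lemma}
\begin{proof}
Let $z$ list all $d=n+m$ values and weights, and take $N=d+1$. Every value, weight and gain has the form $b\cdot z$ with $b\in\{-1,0,1\}^d$, so it keeps its sign.
\end{proof}

\runin{Gluing.}
We use the familiar tables of weighted partitions; see, e.g.,~\cite{BCKN}. A \emph{piece} $(H,B)$ is a graph with values and weights, together with a \emph{boundary} $B\subseteq V(H)$. A possibly empty subgraph $F$ of $H$ is \emph{anchored} if each of its components meets $B$. Cycles are allowed. The \emph{trace} of $F$ is the partition of $V(F)\cap B$ given by the components, and its \emph{score} is $x(V(F)\setminus B)-w(E(F))$. The \emph{profile} $p$ of the piece assigns to each trace the best score of an anchored subgraph with that trace, or $-\infty$ if there is none. For the piece $(G,\{s\})$ we have $\opt=x(s)+p(\{\{s\}\})$.

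Given traces $P_1,\dots,P_r$, let $U$ be the union of all their blocks. Repeatedly uniting intersecting blocks produces a partition $Q$ of $U$. We say that the traces \emph{yield $P$ on $B$} if every block of $Q$ meets $B$ and $P=\{C\cap B: C\in Q\}$.

\begin{lemma}\label{lem:glue}
Let $(H,B)$ be a piece with profile $p$, and let $H$ be the union of edge-disjoint pieces $(H_i,B_i)$ with profiles $p_i$, $1\le i\le r$. Suppose that no vertex of $V(H_i)\setminus B_i$ lies in $B$ or in another $H_j$. Then
\[
p(P)=\max\Big\{x(U\setminus B)+\sum_i p_i(P_i)\;:\;P_1,\dots,P_r\text{ yield $P$ on $B$}\Big\}.
\]
\end{lemma}
\begin{proof}
If $F\subseteq H$ is anchored, then so is each $F\cap H_i$, because a component of $F\cap H_i$ missing $B_i$ would be a component of $F$ missing $B$. It therefore suffices to consider unions $F=\bigcup_iF_i$ of anchored subgraphs $F_i\subseteq H_i$, with traces $P_i$ say.

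A vertex of $F_i$ that lies in $B$ or in another $F_j$ belongs to $B_i$. Hence the components of $F$ correspond to the blocks of $Q$, and $F$ is anchored with trace $P$ exactly when the $P_i$ yield $P$ on $B$. For the same reason, the score of $F$ is $x(U\setminus B)$ plus the scores of the $F_i$. Once the traces are fixed, each $F_i$ can be optimized separately.
\end{proof}

\section{\NP-hardness results}\label{sec:hard}

An instance $(H,K,k)$ of unweighted \textsc{Steiner Tree} asks whether the graph $H$ has a tree with at most $k$ edges containing all terminals $K$. Assume $|K|\ge2$, fix $r\in K$, and let $W=k+1$. Build $(G,s,x,w)$ from $H$ as follows.
\begin{itemize}
\item The edges of $H$ get weight $W+1$. Terminals get value $2W$, and the other vertices of $H$ get value $W$.
\item A new vertex $\nu$ of value $0$ is joined to every vertex of $H$ by an edge of weight $W$.
\item A new vertex $s$ of value $0$ is joined to $r$ by an edge of weight $W|K|$.
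\end{itemize}
The vertex $\nu$ and the expensive supply edge are devices of Faigle et al.~\cite{FKFH}, also used in~\cite{DKK}.

\begin{lemma}\label{lem:hard}
The allocation $x$ is efficient. The constructed instance is equivalent to $(H,K,k)$, and remains so if $\nu$ is deleted.
\end{lemma}
\begin{proof}
The tree consisting of $s$ alone has gain $0$. Let $T$ be any other tree containing $s$. Suppose that it uses $h$ vertices and $e$ edges of $H$ and misses $\mu$ terminals. Let $\varepsilon=1$ if it contains $\nu$, and $\varepsilon=0$ otherwise. Then $T$ has the edge $sr$ and $h+\varepsilon-1$ further edges, so
\begin{equation}\label{eq:hard}
g(T)=W(h+|K|-\mu)-\big(W|K|+W(h+\varepsilon-1)+e\big)=W(1-\varepsilon-\mu)-e.
\end{equation}
This is positive exactly when $\varepsilon=\mu=0$ and $e\le k$, that is, when $T-s$ solves $(H,K,k)$. This proves both equivalences. For a spanning tree of $G$, the identity reads $g(T)=-e\le0$, with equality for the star at $\nu$ together with $sr$. Thus $x(V)=\mst(V)$.
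\end{proof}

\begin{theorem}\label{thm:hard}
\Core is \NP-hard in each of the following cases.
\begin{enumerate}
\item[(a)] The graph is apex and $x$ is efficient.
\item[(b)] The graph is $1$-planar with maximum degree $3$, and $x$ is efficient.
\item[(c)] The graph is planar with maximum degree $3$, and $x$ need not be efficient. Here one may require either that all weights and values lie in $\{0,1\}$, or that all weights are $1$ and all values lie in $\{0,2\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) It is \NP-hard to decide whether a planar graph with at least two edges has a connected vertex cover of size at most $\ell$~\cite{GJ}. Subdivide every edge once to obtain $H$, let $K$ be the set of new vertices, and put $k=|K|+\ell-1$. A set $S$ of old vertices is a connected vertex cover exactly when $H[K\cup S]$ is connected, so $(H,K,k)$ is an equivalent instance. Now apply Lemma~\ref{lem:hard}. The graph $G-\nu$ is planar, and all numbers are polynomially bounded integers.

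(b) We insert edges of weight $0$, as in~\cite{DKK}. Replace each vertex $v$ of $G$ by a path $v_0v_1\dots v_{\deg v}$ of weight $0$, and attach the $i$th edge at $v$ to $v_i$. The vertex $v_0$ gets value $x(v)$, the others get $0$, and $s_0$ becomes the supply. The maximum degree is now at most $3$. Next take a straight-line drawing in general position and subdivide each edge between consecutive crossings by vertices of value $0$. One segment keeps the weight of the edge, and the others get weight $0$.

Both steps expand vertices into trees of weight $0$. A connected subgraph that meets such a tree can absorb all of it at no cost. Hence $\opt$, $\mst(V)$ and $x(V)$ are unchanged.

(c) Apply the first step of (b) to $G-\nu$, ordering the edges at each vertex as in a plane embedding. The result is planar, has maximum degree at most $3$, and has positive values only on vertices of degree at most $1$. Let it have $n$ vertices. Multiply all numbers by $n$ and then raise the zero weights to $1$. A tree of integer gain $q$ now has gain in $(nq-n,nq]$, so the answer is unchanged.

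Replace each edge of weight $q$ by a path of $q$ unit edges whose inner vertices have value $0$. Using only part of such a path brings no benefit. Finally, replace each value $q=x(v)>0$ by $0$ and attach to $v$ a path with $q$ new vertices and edges. Give these either values $1$ and weights $0$, or values $2$ and weights $1$. In both cases the best contribution of the path to a tree containing $v$ is $q$. Planarity and the degree bound are preserved.
\end{proof}

We do not claim efficiency under the numerical restrictions of (c), and neither does the statement of~\cite[Theorem~4]{DKK}. Contrary to~\cite[Lemma~2]{DKK}, subdivision into positive weights can destroy efficiency. In a triangle with weights $1,1,2$, halving the heavy edge raises $\mst(V)$ from $2$ to $3$.

\section{Parameterization by the support of the allocation}\label{sec:supp}

One run of the Dreyfus--Wagner recurrence~\cite{DW} prices all subsets of $\supp(x)=\{v:x(v)>0\}$; compare~\cite{RK}.

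\begin{theorem}\label{thm:supp}
\Core can be solved in $3^{|\supp(x)|}n^{O(1)}$ time.
\end{theorem}
\begin{proof}
For $X\subseteq\supp(x)\setminus\{s\}$ and $v\in V$, let $D(X,v)$ be the least weight of a connected subgraph containing $X\cup\{v\}$. As values are nonnegative, $\opt=x(s)+\max_X\big(x(X)-D(X,s)\big)$. For $|X|\le1$, the number $D(X,v)$ is zero or a distance. For $|X|\ge2$,
\[
D(X,v)=\min_{u\in V,\ \emptyset\ne Y\subsetneq X}\big(\dist(v,u)+D(Y,u)+D(X\setminus Y,u)\big).
\]
Taking unions proves ``$\le$''. For ``$\ge$'', root an optimal tree at $v$ and let $u$ be the lowest common ancestor of $X$. Put $Y=\{u\}$ if $u\in X$. Otherwise let $Y$ be the part of $X$ in one child subtree of $u$ that meets $X$. The tree then contains three edge-disjoint subtrees that pay for the three terms. There are at most $3^{|\supp(x)|}$ pairs $Y\subseteq X$.
\end{proof}

\section{Parameterization by treewidth}\label{sec:tw}

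We need only the following properties of a nice tree decomposition~\cite{Cygan}. The root bag is empty and each node has at most two children. Each edge is assigned to one node whose bag contains its ends, and no node receives two edges.

\begin{theorem}\label{thm:tw}
Given a nice tree decomposition $\mathcal T$ of width at most $k$, where $k\ge2$, \Core can be solved in $|V(\mathcal T)|\cdot k^{O(k)}$ time. In particular, it is \FPT parameterized by treewidth.
\end{theorem}
\begin{proof}
Add $s$ to every bag. For a node $t$ with bag $B_t$, let $G_t$ consist of the vertices and assigned edges of $t$ and its descendants. Then $(G_t,B_t)$ is the union of the pieces $(G_{t'},B_{t'})$ of the children and one local piece. The local piece has vertex set and boundary $B_t$, and it contains the edge assigned to $t$, if any. Its profile is found by listing its at most $2^{k+3}$ subgraphs.

A vertex of $G_{t'}$ outside $B_{t'}$ occurs only in bags below $t'$, so Lemma~\ref{lem:glue} applies. A bag has $k^{O(k)}$ traces and at most three pieces are glued, so each profile takes $k^{O(k)}$ time. At the root we obtain the profile of $(G,\{s\})$, and hence $\opt$. A decomposition of minimum width can be computed in \FPT time~\cite{Bod} and made nice in polynomial time~\cite{Cygan}.
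\end{proof}

\section{Signed Neighborhood Diversity}\label{sec:snd}

Let $V_1,\dots,V_d$ be a $w$-uniform partition in which $\{s\}$ is a part. By splitting off $s$, we can find one with $d\le\snd+1$. Choose a \emph{representative} $r_i\in V_i$ of maximum value, and put $M=\{r_1,\dots,r_d\}$ and $Z_i=V_i\setminus\{r_i\}$. For $r\in M$, the most we can gain by attaching vertices of $Z_i$ as leaves to $r$ is
\[
f_i(r)=\sum_{v\in Z_i}\max\{x(v)-w(vr),0\}\le x(Z_i).
\]

\subsection{\FPT algorithm}

The idea that only representatives need to be inner vertices of the tree comes from~\cite{DKK}. We express it as a formula.

\begin{lemma}\label{lem:snd}
We have
\begin{equation}\label{eq:snd}
\opt=\max_{X\subseteq M,\ s\in X}\Big(x(X)-\mst(X)+\sum_{i=1}^d\max_{r\in X}f_i(r)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Each finite term on the right is the gain of a minimum spanning tree of $G[X]$ with leaves attached. This proves ``$\ge$''.

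For ``$\le$'', root an optimal tree $T$ at $s$. In each part $V_i$ met by $T$, take a vertex of least depth and exchange its role with that of $r_i$. This keeps the weight of $T$ and does not lower its total value. We may thus assume that $r_i$ is a vertex of $T$ of least depth in $V_i$.

Now replace the parent of every vertex $v\ne s$ of $T$ by the representative of that parent's part. The new parent had smaller depth than $v$, so we again get a tree on the same vertices. By uniformity it has the same weight. In this tree $X=V(T)\cap M$ spans a subtree, and all other vertices are leaves attached to $X$. The vertices of $Z_i$ share a vertex $r\in X$ to which their edge weight is least, so together they contribute at most $f_i(r)$.
\end{proof}

\begin{theorem}\label{thm:sndalg}
Given a partition as above with $d\ge2$ parts, \Core can be solved in $O(2^d(n+m)\log d)$ time. In particular, it is \FPT parameterized by $\snd$.
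\end{theorem}
\begin{proof}
At most $m$ of the numbers $f_i(r)$ are nonzero, and one pass over the edges computes them. Each term of~\eqref{eq:snd} then takes one scan of these numbers and one minimum spanning tree computation on at most $d$ vertices and $m$ edges.
\end{proof}

\subsection{Polynomial kernel}

Formula~\eqref{eq:snd} depends on $Z_i$ only through the numbers $f_i(r)$, and a single vertex can store them on its edges.

\begin{rrule}\label{rule:snd}
Let $L=x(V)$. Simultaneously replace every nonempty $Z_i$ by one vertex $z_i$ of value $2L$, joined to each $r\in M$ by an edge of weight $2L-f_i(r)$.
\end{rrule}

\begin{lemma}\label{lem:sndrule}
Reduction Rule~\ref{rule:snd} preserves $\opt$.
\end{lemma}
\begin{proof}
Consider trees of the new graph rooted at $s$. Attaching $z_i$ to a parent $r$ gains $f_i(r)$. So among trees in which no $z_i$ has a child, the best gain is the right side of~\eqref{eq:snd}.

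In any tree, the representatives and the vertices $z_i$ with their parent edges contribute at most $x(M)+\sum_ix(Z_i)=L$. An edge from some $z_i$ to a child costs at least $L$. A tree with such an edge therefore has gain at most $0\le\opt$.
\end{proof}

\begin{theorem}\label{thm:sndker}
\Core has a kernel with at most $2\snd+1$ vertices and $O(\snd^8)$ bits.
\end{theorem}
\begin{proof}
Apply Reduction Rule~\ref{rule:snd} once. The part $\{s\}$ needs no new vertex, so at most $2d-1$ vertices remain. Then apply Lemma~\ref{lem:ft}.
\end{proof}

\section{Feedback Edge Number}\label{sec:fen}

\begin{theorem}\label{thm:fen}
\Core has a kernel with at most $5\fen+1$ vertices, at most $6\fen$ edges, and $O(1+\fen^4)$ bits.
\end{theorem}

We use two rules, which will also give the planar kernel of Section~\ref{sec:vc}. For $Z\subseteq V\setminus\{s\}$, let $H_Z$ be the piece with vertex set $Z\cup N(Z)$ and boundary $N(Z)$ that contains all edges with an end in $Z$. We abbreviate the nonempty traces on $\{u,v\}$ as $u$, $v$, $u|v$ (two blocks) and $uv$ (one block).

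\begin{rrule}\label{rule:one}
Suppose that $s\notin Z$, $|Z|\le2$ and $N(Z)=\{u\}$. Let $p$ be the profile of $H_Z$. Delete $Z$ and add $p(u)$ to $x(u)$.
\end{rrule}

This rule preserves $\opt$. Indeed, a connected subgraph containing $s$ avoids $Z$ if it avoids $u$. If it contains $u$, its part in $H_Z$ can be chosen independently of the rest, and the best choice adds $p(u)\ge0$.

For a leaf $\ell$ and $Z=\{\ell\}$ we have $p(u)=\max\{x(\ell)-w(u\ell),0\}$. This is the pruning step of~\cite{JMP,DKK}, and repeating it solves the problem on trees in linear time.

\begin{rrule}\label{rule:two}
Let $Z$ consist of two vertices of degree $2$, both different from $s$, that are adjacent or have the same neighbors. Suppose that $N(Z)=\{u,v\}$ with $u\ne v$. Let $p$ be the profile of $H_Z$ and put
\[
\alpha=p(u),\qquad\beta=p(v),\qquad\gamma=p(u|v),\qquad\tau=p(uv).
\]
Replace $Z$ by one vertex $z$ of value $\alpha+\beta-\tau$, joined to both $u$ and $v$ by edges of weight $\gamma-\tau$. Add $\gamma-\beta$ to $x(u)$ and $\gamma-\alpha$ to $x(v)$.
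\end{rrule}

\begin{lemma}\label{lem:two}
Reduction Rule~\ref{rule:two} produces nonnegative numbers and preserves $\opt$.
\end{lemma}
\begin{proof}
The four numbers are finite, since $H_Z$ is connected. They satisfy
\[
\max\{\alpha,\beta,\tau\}\le\gamma\le\alpha+\beta.
\]
Indeed, adding an isolated boundary vertex turns trace $u$ or $v$ into $u|v$. Passing to a spanning tree and deleting an edge of its $u$--$v$ path turns $uv$ into $u|v$. Neither operation lowers the score. Finally, a subgraph with trace $u|v$ is the disjoint union of one with trace $u$ and one with trace $v$. It follows that all new numbers are nonnegative.

For the moment, place the increments $\gamma-\beta$ and $\gamma-\alpha$ on new leaves, attached to $u$ and $v$ by edges of weight $0$. Together with the path $uzv$, these leaves form a piece with boundary $\{u,v\}$. Taking a leaf never hurts. Neither does attaching $z$ by one edge, which gains $\alpha+\beta-\gamma\ge0$. The profile of the new piece is therefore given by the following table.
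\[
\begin{array}{ccccc}
\toprule
\text{trace}&\text{leaf at }u&\text{leaf at }v&z\text{ and its edges}&\text{sum}\\
\midrule
u&\gamma-\beta&0&\alpha+\beta-\gamma&\alpha\\
v&0&\gamma-\alpha&\alpha+\beta-\gamma&\beta\\
u|v&\gamma-\beta&\gamma-\alpha&\alpha+\beta-\gamma&\gamma\\
uv&\gamma-\beta&\gamma-\alpha&\alpha+\beta-2\gamma+\tau&\tau\\
\bottomrule
\end{array}
\]
The empty trace has score $0$ in every piece, so this is the profile of $H_Z$. Apply Lemma~\ref{lem:glue} with $B=\{s\}$, gluing either piece to $(G-Z,V\setminus Z)$. It shows that exchanging the two pieces preserves $\opt$. Reduction Rule~\ref{rule:one} then absorbs the two leaves and gives the stated instance.
\end{proof}

Call an instance \emph{reduced} if its graph is connected, every vertex other than $s$ has degree at least $2$, and no two degree-$2$ vertices other than $s$ are adjacent or have the same neighbors.

\begin{lemma}\label{lem:reduce}
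Every instance can be turned in polynomial time into an equivalent reduced instance whose graph is a minor of $G$.
\end{lemma}
\begin{proof}
Keep only the component of $s$, scale all numbers to integers, and apply Reduction Rules~\ref{rule:one} and~\ref{rule:two} as long as possible. One of them applies whenever the instance is not reduced. Each step deletes vertices or contracts an edge and keeps the graph connected, so there are fewer than $n$ steps. A step inspects a piece with at most four vertices, keeps the numbers integral, and lengthens the longest of them by $O(1)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fen}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:ft}, it suffices to bound the graph of a reduced instance with $n\ge2$. Put $f=m-n+1$. Let $D$ be the set of degree-$2$ vertices other than $s$, and let $A=V\setminus D$. In the sum
\[
\sum_{v\in V}(\deg v-2)=2f-2,
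\]
the vertex $s$ contributes at least $-1$ and every other vertex of $A$ at least $1$. Hence $|A|\le2f$. Since $D$ is independent, $2|D|\le m=|A|+|D|+f-1$, so $|D|<3f$. Thus $n<5f$ and $m<6f$.
\end{proof}

\section{Vertex Cover Number}\label{sec:vc}

Both results of this section follow from constructions already in hand.

\subsection{Kernelization lower bound}

\textsc{Red-Blue Dominating Set} asks, for a bipartite graph with sides $R$ and $B\ne\emptyset$ and an integer $\ell$, whether some set of at most $\ell$ vertices of $R$ dominates $B$. Parameterized by $|B|$, it has no polynomial compression unless $\collapse$~\cite{DLS}; see also~\cite[Chapter~15]{Cygan}. Like~\cite{DKK}, we start from this problem.

\begin{theorem}\label{thm:lb}
If \Core has a polynomial compression parameterized by $\vcn$, even just for efficient allocations, then $\collapse$.
\end{theorem}
\begin{proof}
Form $H$ by adding a vertex $r$ adjacent to all of $R$, and put $K=B\cup\{r\}$ and $k=|B|+\ell$. A set $S\subseteq R$ dominates $B$ exactly when $H[K\cup S]$ is connected, so $(H,K,k)$ is an equivalent instance of \textsc{Steiner Tree}. Lemma~\ref{lem:hard} turns it into an equivalent instance of \Core with an efficient allocation and the vertex cover $B\cup\{r,\nu\}$. This is a polynomial parameter transformation.
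\end{proof}

\subsection{Polynomial kernel for planar graphs}

\begin{theorem}\label{thm:vc}
On planar graphs, \Core has a kernel whose graph is planar with at most $6\vcn+6$ vertices, and whose size is $O(1+\vcn^4)$ bits.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduce}. The resulting graph is planar and has a vertex cover $C\ni s$ of size $q\le\vcn+1$. Every vertex outside $C$ has at least two neighbors, all of them in $C$.

The degree-$2$ vertices outside $C$ have distinct neighborhoods. Viewed as edges, they form a simple planar graph on $C$, so there are at most $3q$ of them. The remaining $h$ vertices outside $C$ have degree at least $3$. Their edges to $C$ form a bipartite planar graph, so $3h\le2(h+q)$, that is, $h\le2q$.

In total there are at most $6q$ vertices, and hence at most $18q$ edges. Lemma~\ref{lem:ft} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

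All parts of Theorem~\ref{thm:main} are now proved. The lower bounds rest on one identity, and each kernel comes from storing the possible contributions of a vertex set on a single vertex and its neighbors. We end with two questions that this paper does not address.
\begin{enumerate}
\item \textbf{Is the last apex vertex necessary?} The complexity of the problem on planar graphs with an efficient allocation was asked in~\cite{DKK}. Our construction needs $\nu$ only for efficiency.
\item \textbf{Can the kernels be encoded with fewer bits?} Their numbers of vertices are linear, but the bounds on their bit-size have degree $4$ or $8$ because of Lemma~\ref{lem:ft}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Bateni} M.~Bateni, C.~Chekuri, A.~Ene, M.~Hajiaghayi, N.~Korula, D.~Marx: Prize-collecting Steiner problems on planar graphs. In: SODA 2011, 1028--1049.
\bibitem{Bird} C.\,G.~Bird: On cost allocation for a spanning tree: a game theoretic approach. Networks 6 (1976), 335--350.
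\bibitem{Bod} H.\,L.~Bodlaender: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. 25 (1996), 1305--1317.
\bibitem{BCKN} H.\,L.~Bodlaender, M.~Cygan, S.~Kratsch, J.~Nederlof: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. 243 (2015), 86--111.
\bibitem{Meta} H.\,L.~Bodlaender, F.\,V.~Fomin, D.~Lokshtanov, E.~Penninkx, S.~Saurabh, D.\,M.~Thilikos: (Meta) kernelization. J. ACM 63 (2016), Article 44.
\bibitem{CMZ} M.~Chimani, P.~Mutzel, B.~Zey: Improved Steiner tree algorithms for bounded treewidth. J. Discrete Algorithms 16 (2012), 67--78.
\bibitem{CK} A.~Claus, D.\,J.~Kleitman: Cost allocation for a spanning tree. Networks 3 (1973), 289--304.
\bibitem{Cygan} M.~Cygan, F.\,V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, S.~Saurabh: Parameterized Algorithms. Springer, 2015.
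\bibitem{DLS} M.~Dom, D.~Lokshtanov, S.~Saurabh: Incompressibility through colors and IDs. In: ICALP 2009, 378--389.
\bibitem{DW} S.\,E.~Dreyfus, R.\,A.~Wagner: The Steiner problem in graphs. Networks 1 (1971), 195--207.
\bibitem{DKK} M.~Dvo\v{r}\'ak, I.~Kakatelis, D.~Knop: Core stability recognition for minimum-cost spanning tree games: Parameterized perspective. arXiv:2609.18807 (2026).
\bibitem{EK} M.~El-Kebir, G.\,W.~Klau: Solving the maximum-weight connected subgraph problem to optimality. arXiv:1409.5308 (2014).
\bibitem{FKFH} U.~Faigle, W.~Kern, S.\,P.~Fekete, W.~Hochst\"attler: On the complexity of testing membership in the core of min-cost spanning tree games. Int. J. Game Theory 26 (1997), 361--366.
\bibitem{FT} A.~Frank, \'E.~Tardos: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7 (1987), 49--65.
\bibitem{GJ} M.\,R.~Garey, D.\,S.~Johnson: The rectilinear Steiner tree problem is NP-complete. SIAM J. Appl. Math. 32 (1977), 826--834.
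\bibitem{JMP} D.\,S.~Johnson, M.~Minkoff, S.~Phillips: The prize collecting Steiner tree problem: theory and practice. In: SODA 2000, 760--769.
\bibitem{RK} D.~Rehfeldt, T.~Koch: On the exact solution of prize-collecting Steiner tree problems. INFORMS J. Comput. (2021), doi:10.1287/ijoc.2021.1087.
\end{thebibliography}

\end{document}
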